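# EXISTENCE OF EQUILIBRIUM UNDER SHORT-SELLING PROHIBITION: TWO AGENTS WITH RELATIVE RISK AVERSION AT MOST ONE

Claude

*Autonomous unpublished manuscript*

Two agents with different beliefs and utility functions trade a bond and one stock over a finite horizon, in an economy whose state is a one-dimensional diffusion. Neither may hold a negative number of shares. We prove that a Radner equilibrium exists if both agents have relative risk aversion at most one and the data satisfy smoothness, growth and Inada conditions. We assume neither homogeneity nor smallness, and the stock volatility may vanish. The equilibrium is adapted to the given Brownian motion. It is obtained from binomial economies, in which the complementary slackness conditions of the two agents combine into one monotone equation.

*MSC 2020.* Primary 91B50; secondary 91G10, 60H30, 93E20.

*Key words and phrases.* Radner equilibrium, short-selling prohibition, heterogeneous beliefs, duality, forward–backward stochastic differential equations.

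## 1. Introduction.

This paper concerns an exchange economy in continuous time. A stock in unit supply pays a dividend, and a bond is in zero net supply. Each of two agents maximizes expected utility of consumption under his own beliefs. The agents may borrow, but they may not sell the stock short. We look for an interest rate and a stock price such that:

1. each agent's constrained consumption–investment problem has a solution;
2. these solutions clear the markets for the commodity, the stock and the bond.

Our main result, Theorem 5.4, is that such prices exist when the state of the economy is a nondegenerate scalar diffusion and both agents have relative risk aversion at most one. The other hypotheses are the smoothness, growth and Inada conditions of Section 2. The utility functions may be nonhomothetic and may depend on time and state. The horizon and the disagreement between the agents may be arbitrarily large. Either agent may be constrained, and the stock volatility may vanish or change sign.

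Xu and Shreve (1992) solved the problem of one such agent at given prices by introducing a dual process, the shadow price of the prohibition; see also He and Pearson (1991) and Cvitanić and Karatzas (1992). Their existence theorem assumes that relative risk aversion is at most one, which makes their dual functional convex. Later work showed that a single agent does not need this bound. Here it serves to make each agent's wealth an increasing function of his weight in the allocation.

On a finite event tree, bounds on short sales ensure that an equilibrium exists [Radner (1972)]. In continuous time and without constraints, Karatzas, Lehoczky and Shreve (1990) proved existence for complete markets, and uniqueness under the same bound on risk aversion. Anderson and Raimondo (2008) and Kramkov (2015) treated endogenous volatility using analyticity and nondegeneracy assumptions.

Under short-selling prohibition, the published constructions known to us depend on special preferences. Harrison and Kreps (1978), Scheinkman and Xiong (2003) and Muhle-Karbe and Nutz (2018) take risk-neutral agents. Detemple and Murthy (1997) take logarithmic agents, and Gallmeyer and Hollifield (2008) take a logarithmic pessimist. Chabakauri (2015) characterizes and computes equilibria for two power utilities.

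In the related limited participation model, one designated agent never holds the stock. Existence there was proved by Basak and Cuoco (1998) and Hugonnier (2012) when that agent is logarithmic, and by Weston (2024) for exponential utilities. Guasoni, Larsen and Leoni (2024) proved it for a common power utility with risk aversion below one and a geometric Brownian dividend.

Our approach rests on the following observation. Consider the logarithm of the ratio of the agents' marginal utilities, adjusted for their beliefs, together with the logarithm of the first agent's wealth and minus the logarithm of the second agent's wealth. Primal feasibility, dual feasibility and complementary slackness hold for both agents if *the median of the three volatilities is zero*. The median is a monotone function. We use this to solve the equilibrium equations on a binomial tree, to prove a maximum principle which makes the solutions equicontinuous, and to show that the discrete trajectories converge in probability.

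Several tools are borrowed. Stochastic weights are due to Cuoco and He (2001), and the backward recursion is in the spirit of Dumas and Lyasoff (2012). Upper and lower limits of a scheme are used as in Barles and Souganidis (1991). The excursion argument of Section 5 is related to the local time method of Le Gall (1983).

Section 2 states the problem, and Section 3 reduces it to a forward–backward system. Section 4 studies the binomial economies. Section 5 passes to the limit.

## 2. Formulation of the equilibrium problem.

The assumptions made in this section are in force throughout the paper. The letter $K$ denotes a finite constant which may change from line to line.

### 2.1. Dividends and beliefs.

Let $\{w(t);\,t\ge0\}$ be a standard one-dimensional Brownian motion on $(\Omega,\mathcal F,P)$, with augmented filtration $\{\mathcal F(t)\}$. All processes are progressively measurable for this filtration. Trading takes place on $[0,T)$, where $T<\infty$. The stock pays dividends at the rate $D(t,w(t))$, where $D:[0,T]\times\mathbb R\to(0,\infty)$ is of class $C^3$.

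Agent $i=1,2$ believes that $w$ has drift $b_i(t,w(t))$, where $b_i$ is continuous on $[0,T]\times\mathbb R$ and

$$|b_i(t,z)|\le K(1+|z|).\tag{2.1}$$

By Girsanov's theorem and Corollary 3.5.16 of Karatzas and Shreve (1991), there is a probability measure $P_i$, equivalent to $P$ on $\mathcal F(T)$, under which $w_i(t)\triangleq w(t)-\int_0^tb_i(s,w(s))\,ds$ is a Brownian motion. Gronwall's inequality gives

$$E_i\exp\Big(\lambda\max_{t\le T}|w(t)|\Big)<\infty,\qquad\forall\lambda>0.\tag{2.2}$$

### 2.2. Assets, portfolios and consumption.

A *market* consists of an interest rate $r$ and a positive stock price $S$ satisfying

$$dS=(rS-D+\mu)\,dt+\sigma\,dw,\tag{2.3}$$

where $\int_0^t(|r|+|\mu|+\sigma^2)\,ds<\infty$ a.s. for every $t<T$.

**DEFINITION 2.1.** A consumption rate $C$ and a number of shares $\phi$ form an *admissible pair* for the initial wealth $x$ if

- $C\ge0$ and $\phi\ge0$;
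- $\int_0^t(C+|\phi\mu|+\phi^2\sigma^2)\,ds<\infty$ a.s. for every $t<T$;
- the wealth process $X$, defined by

$$dX=(rX-C)\,dt+\phi(\mu\,dt+\sigma\,dw),\qquad X(0)=x,\tag{2.4}$$

is nonnegative on $[0,T)$.

### 2.3. Utility functions.

Agent $i$ has a measurable utility function $U_i(t,z,c)$, defined on $[0,T]\times\mathbb R\times(0,\infty)$. At $c=0$ it is given its limiting value, which may be $-\infty$. Primes denote derivatives in $c$. We assume that $U_i'$ is of class $C^3$ in $(t,z,c)$ and that

$$U_i'>0,\qquad U_i''<0,\qquad\lim_{c\downarrow0}U_i'(t,z,c)=\infty,\tag{2.5}$$

$$-\frac{cU_i''(t,z,c)}{U_i'(t,z,c)}\le1,\tag{2.6}$$

$$D(t,z)\,U_i'(t,z,D(t,z))\le Ke^{K|z|}.\tag{2.7}$$

Condition (2.6) is the bound (5.1) of Xu and Shreve (1992). It says that $cU_i'$ is nondecreasing in $c$.

For example, $\log D$ may be affine, and each $U_i$ may be a discounted positive combination of logarithmic and power utilities with exponents in $(0,1)$. The drifts $b_i$ may be constant or mean-reverting. They may also equal $(m_i+v_iz)/(1+v_it)$, which describes learning about an unknown drift from a normal prior with mean $m_i$ and variance $v_i$.

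### 2.4. Equilibrium.

An admissible pair $(C,\phi)$ with $C>0$ is *optimal* for agent $i$ if

$$E_i\int_0^T\big[U_i(t,w(t),\tilde C(t))-U_i(t,w(t),C(t))\big]\,dt\le0\tag{2.8}$$

for every admissible pair $(\tilde C,\tilde\phi)$ with the same initial wealth, the positive part of the integrand being integrable. When $C$ has finite expected utility, this is the usual notion.

**DEFINITION 2.2.** Let agents 1 and 2 initially own $a\in(0,1)$ and $1-a$ shares, and no bonds. An *equilibrium* is a market together with optimal pairs $(C_1,\phi_1)$ and $(C_2,\phi_2)$, for the initial wealths $aS(0)$ and $(1-a)S(0)$, such that

$$C_1+C_2=D,\qquad\phi_1+\phi_2=1,\qquad X_1+X_2=S.\tag{2.9}$$

The last two identities imply that the bond market clears.

## 3. The dual system.

We now rewrite the equilibrium conditions in terms of marginal utilities, and show that every solution of the resulting system yields an equilibrium.

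### 3.1. The sharing rule.

For $\eta\in\mathbb R$, let $c_i=c_i(t,z,\eta)>0$ be the unique solution of

$$c_1+c_2=D(t,z),\qquad U_2'(t,z,c_2)=e^\eta U_1'(t,z,c_1).\tag{3.1}$$

These functions are of class $C^3$, and $c_1$ increases from $0$ to $D$ as $\eta$ runs over $\mathbb R$. Put

$$f_i\triangleq\log U_i'(t,z,c_i),\qquad g_i\triangleq c_ie^{f_i}.$$

Then

$$f_2=f_1+\eta,\qquad\partial_\eta f_1<0<\partial_\eta f_2,\qquad\lim_{\eta\to-\infty}f_1=\lim_{\eta\to\infty}f_2=\infty.\tag{3.2}$$

By (2.6) and (2.7),

$$\partial_\eta g_1\ge0\ge\partial_\eta g_2,\qquad0<g_i\le Ke^{K|z|}.\tag{3.3}$$

All our constructions are symmetric under exchanging the agents and replacing $\eta$ by $-\eta$.

### 3.2. Dual processes.

Vectors in $\mathbb R^3$ are indexed by $0,1,2$ and carry the maximum norm. We write $\mathbf e=(1,0,0)$, and $\operatorname{med}\alpha$ for the median of the coordinates of $\alpha$. Note that

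$$\operatorname{med}\alpha=0\quad\Longrightarrow\quad\alpha_j\alpha_k\le0\ \text{ for }j\ne k,\quad\text{and}\quad\alpha_0\alpha_1\alpha_2=0.\tag{3.4}$$

Given $(t,z)$ and $\xi,\alpha\in\mathbb R^3$, set

$$\eta=\xi_0,\quad X_1=e^{\xi_1},\quad X_2=e^{-\xi_2},\qquad\ell=\alpha_0+b_1-b_2,\quad q_1=\alpha_1,\quad q_2=-\alpha_2.$$

With $\Lambda_i(\theta)\triangleq\frac12\theta^2-b_i\theta$, define successively

$$\theta_i\triangleq-\partial_zf_i-\ell\,\partial_\eta f_i,\qquad F_0\triangleq\Lambda_1(\theta_1)-\Lambda_2(\theta_2),$$

$$\mathcal Lf\triangleq\partial_tf+\tfrac12\partial_{zz}f+\ell\,\partial_{z\eta}f+\tfrac12\ell^2\partial_{\eta\eta}f+F_0\,\partial_\eta f,$$

$$r\triangleq-\mathcal Lf_1-\Lambda_1(\theta_1)=-\mathcal Lf_2-\Lambda_2(\theta_2),\tag{3.5}$$

$$F_i\triangleq(-1)^{i-1}\big[r-c_i/X_i+\Lambda_i(\theta_i)-\Lambda_i(\theta_i-q_i)\big],\qquad i=1,2.\tag{3.6}$$

The two expressions in (3.5) agree because $f_2=f_1+\eta$. For the same reason, $\theta_1-\theta_2=\ell$.

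Each $F_j$, $j=0,1,2$, is a polynomial of degree at most two in $(\alpha_0,\alpha_j)$. Its coefficients are continuous functions of $(t,z,\xi_0,\xi_j)$ which are locally Lipschitz in $(\xi_0,\xi_j)$. Hence, for $(t,z,\xi,\xi')$ in a compact set and $J=K(1+\|\alpha\|+\|\alpha'\|)$ with $K\ge1$ large enough,

$$\begin{aligned}|F_j(t,z,\xi,\alpha)-F_j(t,z,\xi',\alpha')|\le{}&J\big(|\alpha_0-\alpha_0'|+|\alpha_j-\alpha_j'|\big)\\&+J^2\big(|\xi_0-\xi_0'|+|\xi_j-\xi_j'|\big).\end{aligned}\tag{3.7}$$

**DEFINITION 3.1.** A *dual solution* is a pair $(\xi,\alpha)$ of $\mathbb R^3$-valued processes on $[0,T)$, with $\xi$ continuous and $\int_0^t\|\alpha\|^2ds<\infty$ a.s. for $t<T$, such that

$$d\xi=F(t,w,\xi,\alpha)\,dt+\big(\alpha+(b_1-b_2)\mathbf e\big)\,dw,\tag{3.8}$$

$$\operatorname{med}\alpha=0,\qquad dt\times dP\text{-a.e.},\tag{3.9}$$

and such that the marginal utilities $Y_i(t)\triangleq\exp f_i(t,w(t),\eta(t))$ satisfy

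$$Y_i(t)X_i(t)\le K(T-t)e^{K|w(t)|},\qquad i=1,2.\tag{3.10}$$

### 3.3. From dual solutions to equilibria.

**VERIFICATION THEOREM 3.2.** *Let $(\xi,\alpha)$ be a dual solution with $X_1(0)=a(X_1(0)+X_2(0))$. Then there is an equilibrium with interest rate (3.5), wealth processes $X_i$, consumption rates $C_i=c_i(t,w,\eta)$ and stock price $S=X_1+X_2$. Moreover, $S(t)\to0$ a.s. as $t\uparrow T$.*

**PROOF.** Put $\vartheta_i=\theta_i-b_i$, so that $\vartheta_1-\vartheta_2=\alpha_0$. Itô's rule, (3.5) and (3.6) give

$$dY_i=-Y_i(r\,dt+\theta_i\,dw_i),\qquad dX_i=(rX_i-C_i)\,dt+q_iX_i(\vartheta_i\,dt+dw).\tag{3.11}$$

Thus $S$ satisfies (2.3) with

$$\sigma=q_1X_1+q_2X_2,\qquad\mu=q_1X_1\vartheta_1+q_2X_2\vartheta_2.$$

By (3.4), $q_1q_2\ge0$. In particular, $\sigma=0$ only if $q_1=q_2=0$. Let $\phi_i=q_iX_i/\sigma$ where $\sigma\ne0$, and $\phi_i=\frac12$ elsewhere. Then $0\le\phi_i\le1$ and (2.9) holds.

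Define the shadow prices $\nu_i\triangleq\sigma\vartheta_i-\mu$. Using (3.4) again, we find

$$\nu_1=-\alpha_0\alpha_2X_2\ge0,\qquad\nu_2=-\alpha_0\alpha_1X_1\ge0,\qquad\phi_i\nu_i=0.\tag{3.12}$$

Hence $\phi_i\mu=q_iX_i\vartheta_i$, and (3.11) shows that $(C_i,\phi_i)$ is admissible with wealth $X_i$.

Let $(\tilde C,\tilde\phi)$ be any admissible pair, with wealth $\tilde X$. By (2.4) and (3.11), the process $Y_i\tilde X+\int_0^\cdot Y_i(\tilde C+\tilde\phi\nu_i)\,ds$ is a nonnegative $P_i$-local martingale. Therefore

$$E_i\int_0^TY_i(\tilde C+\tilde\phi\nu_i)\,dt\le Y_i(0)\tilde X(0).\tag{3.13}$$

For the pair $(C_i,\phi_i)$, this local martingale is dominated by an integrable random variable, by (2.2), (3.3) and (3.10). Since $Y_iX_i\to0$ at $T$, we obtain $E_i\int_0^TY_iC_i\,dt=Y_i(0)X_i(0)$.

Concavity gives $U_i(t,w,\tilde C)-U_i(t,w,C_i)\le Y_i(\tilde C-C_i)$. When $\tilde X(0)=X_i(0)$, this and (3.13) yield (2.8). Finally, $Y_i\ge U_i'(t,w,D)$, so (3.10) implies that $X_i(t)\to0$ as $t\uparrow T$. $\square$

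**REMARK 3.3.** The process $\nu_i/S$ plays the role of the dual control of Xu and Shreve (1992), and $\phi_i\nu_i=0$ is their complementarity condition. If both utilities equal $\log c$, one may take $X_i=(T-t)C_i$. With $\sigma_D=\partial_z\log D$, condition (3.9) then reads

$$\ell=\operatorname{med}\big(b_1-b_2,\ -\sigma_DD/C_2,\ \sigma_DD/C_1\big).$$

The three entries correspond to no agent, agent 1 and agent 2 being constrained. This is the situation studied by Detemple and Murthy (1997). In general the wealths depend on the future of $\eta$, and the system is fully coupled.

## 4. Binomial economies.

This section solves a discrete form of the dual system and proves that the solutions form a relatively compact family.

### 4.1. Construction.

Fix an integer $N$ and let $h=\sqrt{T/N}$. A *node* is a point $(t,z)$ with $t=kh^2$, $0\le k\le N$, and $z\in h(k+2\mathbb Z)$. A *state* is a triple $(t,z,\eta)$ in which $(t,z)$ is a node and $\eta\in\mathbb R$.

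From $(t,z)$ the walk moves to $(t+h^2,z\pm h)$. Agent $i$ assigns to these moves the probabilities $p_i^\pm=\frac12(1\pm[hb_i(t,z)])$, where the brackets denote truncation to $[-\frac12,\frac12]$. In this section $P_i$ is the resulting law, and $P$ is the law of the symmetric walk.

To each state with $t<T$ we shall attach two numbers $\eta^\pm$. For a function $v$ of the state, write

$$v^\pm=v(t+h^2,z\pm h,\eta^\pm),\qquad\bar v=\tfrac12(v^++v^-),\qquad\Delta v=v^+-v^-.$$

Define $G_i$ backward in time by setting $G_i=h^2g_i$ at $t=T$ and

$$G_i=h^2g_i+\sum_\pm p_i^\pm G_i^\pm,\qquad t<T.\tag{4.1}$$

Put

$$x_i\triangleq e^{-f_i}G_i,\qquad\Xi\triangleq(\eta,\ \log x_1,\ -\log x_2).\tag{4.2}$$

The numbers $\eta^\pm$ are required to solve

$$\Psi(\eta^+,\eta^-)\triangleq\log\sum_\pm p_2^\pm e^{f_2^\pm}-\log\sum_\pm p_1^\pm e^{f_1^\pm}=\eta,\tag{4.3}$$

$$\operatorname{med}\alpha=0,\qquad\text{where}\quad2h\alpha\triangleq\Delta\Xi-\mathbf e\log\frac{p_1^+p_2^-}{p_1^-p_2^+}.\tag{4.4}$$

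Here $x_i$ is the wealth of agent $i$, and (4.3) says that the agents agree on the price of the bond. We add a superscript $N$ to these objects when necessary.

**LEMMA 4.1.** *The recursion (4.1)–(4.4) has a unique solution. The functions $\eta^\pm$ are continuous and strictly increasing in $\eta$. The functions $G_i$ are positive, continuous and bounded in $\eta$, with $G_1$ nondecreasing and $G_2$ nonincreasing.*

**PROOF.** The assertions about $G_i$ hold at $T$ by (3.3). Suppose that they hold at $t+h^2$. By (3.2), each coordinate of $\Xi$ is then continuous and strictly increasing in $\eta$ at that time. Moreover, $\Xi_1\to-\infty$ as $\eta\to-\infty$, and $\Xi_2\to\infty$ as $\eta\to\infty$. In particular, $\operatorname{med}\alpha$ is strictly increasing in $\eta^+$ and strictly decreasing in $\eta^-$.

Both partial derivatives of $\Psi$ are positive, and

$$e^\Psi\ \text{ is a convex combination of the two numbers }\ e^{\eta^\pm}p_2^\pm/p_1^\pm.\tag{4.5}$$

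Thus, for each $s\in\mathbb R$, equation (4.3) has exactly one solution with $\eta^+-\eta^-=s$. It is continuous in $s$, with $\eta^+$ increasing and $\eta^-$ decreasing. Along this curve $\operatorname{med}\alpha$ is strictly increasing.

As $s\to\infty$, we have $\alpha_0\to\infty$. In addition, either $\eta^-\to-\infty$ and $\alpha_1\to\infty$, or $\eta^+\to\infty$ and $\alpha_2\to\infty$. The median is therefore positive for large $s$, and likewise negative for large $-s$. This proves that (4.3) and (4.4) have a unique solution.

When $\eta$ increases, (4.3) forces at least one of $\eta^\pm$ to increase strictly, and (4.4) then forces the other to do so. The one-sided limits of $\eta^\pm$ solve the same equations, so uniqueness implies continuity. Now (3.3) and (4.1) complete the induction. $\square$

An initial state and a path of the walk determine a *trajectory* $(t_k,Z_k,\eta_k)$, with $t_k=kh^2$. Trajectories along the same path remain ordered. Iterating (4.1) gives

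$$G_i(t,z,\eta)=E_i\sum_{t\le t_k\le T}h^2g_i(t_k,Z_k,\eta_k).\tag{4.6}$$

### 4.2. Estimates.

Let $\mathcal O=[0,T)\times\mathbb R^2$. An estimate holds *locally* if it holds for all states in any given compact subset of $\mathcal O$ and all large $N$, with constants that depend on the compact set but not on $N$.

We use two standard facts about the walks. First, the inequalities of Gronwall and Azuma show that for each $\lambda>0$ there is a $K$, independent of $N$, such that

$$E\exp\Big(\lambda\max_k|Z_k|\Big)\le Ke^{K|z|}\qquad\text{under each of }P,\ P_1,\ P_2.\tag{4.7}$$

Second, when the walk is stopped on leaving a bounded interval, the mutual densities of these three laws have second moments bounded in $N$, since each step contributes a factor $1+O(h^2)$. Together with (4.7), this gives *uniform equivalence*: an event of small probability under one law has small probability under the others, uniformly in $N$ and in bounded starting nodes.

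**LEMMA 4.2.**

(a) *At every state, $G_i\le K(T-t+h^2)e^{K|z|}$.*

(b) *Locally, $G_i\ge1/K$ and $|\eta^\pm|\le K$.*

(c) *Given a compact set $\mathcal S\subset\mathcal O$, $T'<T$ and $\varepsilon>0$, there is a compact set $\mathcal S'\subset\mathcal O$ such that, for large $N$, a trajectory starting in $\mathcal S$ stays in $\mathcal S'$ up to time $T'$ with $P$-probability at least $1-\varepsilon$.*

**PROOF.** Part (a) follows from (3.3), (4.6) and (4.7).

Let $\omega_i^\pm=p_i^\pm e^{f_i^\pm-f_i}$ be the state prices of agent $i$. By (4.3) and (4.4),

$$\omega_1^++\omega_1^-=\omega_2^++\omega_2^-,\qquad2h\alpha_0=\log(\omega_2^+/\omega_2^-)-\log(\omega_1^+/\omega_1^-).$$

Hence $\omega_2^+-\omega_1^+$ has the sign of $\alpha_0$. Since $\alpha_0\alpha_1\le0$,

$$\sum_\pm(\omega_2^\pm-\omega_1^\pm)x_1^\pm=(\omega_2^+-\omega_1^+)\Delta x_1\le0.$$

Now $\sum_\pm\omega_1^\pm x_1^\pm=x_1-h^2c_1$ by (4.1). Multiplying by $e^{f_2}$ gives the first inequality below, and the second follows by symmetry:

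$$\begin{aligned}e^\eta G_1&\ge h^2e^\eta g_1+\sum_\pm p_2^\pm(e^\eta G_1)^\pm,\\e^{-\eta}G_2&\ge h^2e^{-\eta}g_2+\sum_\pm p_1^\pm(e^{-\eta}G_2)^\pm.\end{aligned}\tag{4.8}$$

Fix a compact set of initial states. Choose $B$ so that the walk stays in $[-B,B]$ with $P_1$-probability at least $\frac12$. By (3.3), for each $L>0$ there is a $\gamma>0$ such that

$$L^{-1}e^{-\eta}g_2+\gamma^{-1}g_1\ge1\qquad\text{on }[0,T]\times[-B,B]\times\mathbb R.$$

Sum this along the trajectory, and use (4.6) and the second inequality in (4.8). At the initial state we get

$$L^{-1}e^{-\eta}G_2+\gamma^{-1}G_1\ge\tfrac12(T-t).$$

By (a), a large choice of $L$ now bounds $G_1$ from below. The bound for $G_2$ is symmetric.

By monotonicity, for $t\le T'<T$ and $|z|\le B$ we have

$$e^\eta G_1\ge e^\eta/K\ \text{ if }\eta\ge0,\qquad e^{-\eta}G_2\ge e^{-\eta}/K\ \text{ if }\eta\le0.\tag{4.9}$$

Because $p_i^\pm\ge\frac14$, (4.8) and (4.9) bound $\eta^\pm$. This proves (b).

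By (4.8), $e^\eta G_1$ is a positive $P_2$-supermartingale and $e^{-\eta}G_2$ is a positive $P_1$-supermartingale. Part (c) follows from their maximal inequalities, (4.7), (4.9) and uniform equivalence. $\square$

**LEMMA 4.3.** *Locally, there are $K$ and $\kappa>0$ such that*

$$\text{either}\quad|\Delta\eta|\le Kh\quad\text{or}\quad\Delta G_1/\Delta\eta\le-\kappa,\tag{4.10}$$

$$\min\eta^\pm-Kh\le\eta\le\max\eta^\pm+Kh,\tag{4.11}$$

$$|\bar\eta-\eta|\le K\big(h^2+(\Delta\eta)^2\big),\qquad|\bar G_i-G_i|\le K\big(h^2+h|\Delta G_i|\big).\tag{4.12}$$

*Furthermore, summing over the steps taken before the trajectory leaves a given compact set,*

$$E\sum_kh^2\big(1+\|\alpha(k)\|^2\big)\le K,\tag{4.13}$$

*where $\alpha(k)$ is the value of $\alpha$ at step $k$.*

**PROOF.** Suppose that $|\Delta\eta|>Kh$ with $K$ large. Then $\alpha_0$ is nonzero and has the sign of $\Delta\eta$, so $\Delta\log x_1/\Delta\eta\le0$ by (3.4). By (3.2), $\Delta f_1/\Delta\eta$ is bounded above by a negative constant. Since $\log G_1=\log x_1+f_1$, Lemma 4.2(b) gives (4.10). Assertion (4.11) follows from (4.5).

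Expanding $\log(\cosh u+hb_i\sinh u)$ with $u=\Delta v/2$, we find, for bounded $\Delta v$,

$$\log\sum_\pm p_i^\pm e^{v^\pm}=\bar v+h^2\Lambda_i\Big(-\frac{\Delta v}{2h}\Big)+O\big((h+|\Delta v|)^4\big).\tag{4.14}$$

Applied to (4.3), this gives the first estimate in (4.12). The second is immediate from (4.1).

It follows that

$$\overline{G_i^2}-G_i^2=\bar G_i^2-G_i^2+\tfrac14(\Delta G_i)^2\ge\tfrac18(\Delta G_i)^2-Kh^2.$$

Since $G_i$ is bounded up to and including the exit time, $E\sum(\Delta G_i)^2\le K$. Finally, (4.2) and (4.10) give $h\|\alpha\|\le K(h+|\Delta G_1|+|\Delta G_2|)$, and (4.13) follows. $\square$

### 4.3. Compactness.

We first prove equicontinuity in $\eta$.

**LEMMA 4.4.** *Given a compact set $\mathcal S\subset\mathcal O$ and $\varepsilon>0$, there is a $\delta>0$ such that, for large $N$,*

$$|G_i(t,z,\tilde\eta)-G_i(t,z,\eta)|\le\varepsilon$$

*whenever both states lie in $\mathcal S$ and $|\tilde\eta-\eta|\le\delta$.*

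**PROOF.** Run the two trajectories along the same walk, with $d=\tilde\eta-\eta\ge0$. Stop at time $T'$, or when either trajectory leaves the compact set $\mathcal S'$ of Lemma 4.2(c). At a given step put $s=h+|\Delta\eta|+|\Delta\tilde\eta|$.

By (4.3), $d=\lambda^+d^++\lambda^-d^-$, where $\lambda^\pm$ is the average, over the segment joining $(\eta^+,\eta^-)$ to $(\tilde\eta^+,\tilde\eta^-)$, of

$$\frac{\partial\Psi}{\partial\eta^\pm}=\pi_1^\pm+(\pi_2^\pm-\pi_1^\pm)(\partial_\eta f_2)^\pm,\qquad\pi_i^\pm=\frac{p_i^\pm e^{f_i^\pm}}{p_i^+e^{f_i^+}+p_i^-e^{f_i^-}}.$$

Here $0<\partial_\eta f_2<1$ and $\Delta\partial_\eta f_2=O(s)$, while $\pi_i^\pm=\frac12+O(s)$ is bounded away from zero. Consequently

$$\lambda^\pm\ge1/K,\qquad\lambda^\pm=\tfrac12+O(s),\qquad\lambda^++\lambda^-=1+O(s^2),$$

and so $1/\lambda^++1/\lambda^-\le4+Ks^2$. The Cauchy–Schwarz inequality yields

$$\tfrac12\big(\sqrt{d^+}+\sqrt{d^-}\big)\le\tfrac12\sqrt d\,\big(1/\lambda^++1/\lambda^-\big)^{1/2}\le e^{Ks^2}\sqrt d.$$

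Thus the stopped process $\sqrt{d_k}\exp(-K\sum_{j<k}s_j^2)$ is a $P$-supermartingale. By (4.13), $E\sum s_j^2\le K$. The maximal inequality and Lemma 4.2(c) now show that $\max_{t_k\le T'}d_k$ is small in probability when the initial gap is small, uniformly for large $N$.

Insert this in (4.6). The terms with $t_k>T'$ contribute at most $K(T-T'+h^2)$. The exceptional event contributes little, by (4.7), uniform equivalence and the Cauchy–Schwarz inequality. The remaining terms are controlled by the uniform continuity of $g_i$ on $\mathcal S'$. $\square$

Equicontinuity in $(t,z)$ comes from a maximum principle. By (4.10), a trajectory can move only across the graph of a nondecreasing function of $\eta$, and not along it. A trajectory which starts on the upper envelope of $G_1$ must therefore stay nearly still.

**PROPOSITION 4.5.** *Every sequence $N\to\infty$ has a subsequence along which $G_1^N$ and $G_2^N$ converge, uniformly over the states in compact subsets of $\mathcal O$, to positive continuous functions on $\mathcal O$. Along this subsequence, $h\|\alpha\|\to0$ locally uniformly.*

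**PROOF.** Fix $(t_*,z_*,\eta_*)\in\mathcal O$. Let $B_\rho$ be the set of nodes with $|t-t_*|\le\rho$ and $|z-z_*|\le\rho$. By symmetry, Lemmas 4.2 and 4.4 and the Arzelà–Ascoli argument, the first assertion follows once we prove

$$\lim_{\rho\downarrow0}\limsup_{N\to\infty}\ \operatorname*{osc}_{B_\rho}G_1^N(\cdot,\cdot,\eta_*)=0.\tag{4.15}$$

*Step 1: envelopes.* Suppose that (4.15) fails. Choose a subsequence along which the lower limit of the oscillation exceeds a fixed positive number for every $\rho$. By Lemma 4.4, we may assume that the functions $\max_{B_\rho}G_1^N$ and $\min_{B_\rho}G_1^N$ of $\eta$ converge locally uniformly for each small rational $\rho$.

As $\rho\downarrow0$, their limits converge locally uniformly to continuous nondecreasing functions $\gamma^*$ and $\gamma_*$, with

$$\gamma^*(\eta_*)>\gamma_*(\eta_*).\tag{4.16}$$

Choose rational $\rho_N\to0$ so slowly that $h/\rho_N^4\to0$ and that, locally uniformly in $\eta$, the maxima over both $B_{\rho_N}$ and $B_{\rho_N^4}$ converge to $\gamma^*$ and the minima converge to $\gamma_*$. Let $s_N$ be the first lattice time after $t_*+\rho_N^3$.

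*Step 2: a barrier.* Let $\mathcal S$ be the product of a compact neighborhood of $(t_*,z_*)$ in $[0,T)\times\mathbb R$ with $[\eta_*-1,\eta_*+1]$. Let $\kappa$ be the constant in (4.10) for $\mathcal S$. Let $I$ be a compact interval containing $[\eta_*-1,\eta_*+1]$ and all the values $\eta^\pm$ at states in $\mathcal S$.

Fix $\varepsilon\in(0,1)$, and define

$$\chi(\eta)=\frac\kappa4\Big[\frac1Me^{M(\eta-\eta_*)}-(\eta-\eta_*)\Big]+m,$$

where $m$ is chosen so that $\min_I(\chi-\gamma^*)=0$. Then $\chi'\ge-\kappa/4$. Since $\gamma^*$ is nondecreasing and bounded on $I$, we can fix $M$ so large that every minimizer lies in $(\eta_*-\varepsilon,\eta_*+\varepsilon)$. For all small $\delta\in(0,\varepsilon)$ we then have

$$\chi-\gamma^*>2\delta\qquad\text{on }I\cap\{|\eta-\eta_*|\ge\varepsilon\}.\tag{4.17}$$

Put $V=\chi(\eta)-G_1$. The constants below may depend on $\chi$, but not on $\delta$. We claim that on $\mathcal S$,

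$$V-\min V^\pm\ge\tfrac14|\Delta G_1|-Kh,\qquad|\Delta V|\ge\tfrac34|\Delta G_1|-Kh.\tag{4.18}$$

Let $\circ$ mark the successor at which $G_1$ is larger. By (4.12), $G_1^\circ-G_1\ge\frac12|\Delta G_1|-Kh$. If the first alternative in (4.10) holds, then $\chi(\eta^\pm)=\chi(\eta)+O(h)$, and (4.18) follows.

If the second alternative holds, then $\eta^\circ=\min\eta^\pm$, and (4.11) gives

$$-Kh\le\eta-\eta^\circ\le|\Delta G_1|/\kappa+Kh.$$

Hence $\chi(\eta)-\chi(\eta^\circ)\ge-\frac14|\Delta G_1|-Kh$, which gives the first inequality in (4.18). The second follows from $\Delta V/\Delta\eta\ge|\Delta G_1/\Delta\eta|-\kappa/4\ge\frac34|\Delta G_1/\Delta\eta|$.

From (4.10), (4.12) and (4.18) we obtain a constant $K_1$ such that

$$|\bar V-V|\le K_1\big(h^2+(\Delta V)^2\big)\qquad\text{on }\mathcal S.\tag{4.19}$$

*Step 3: the trajectory stays near the envelope.* Let $\eta'$ minimize $\chi-\gamma^*$ on $I$. Start a trajectory at $\eta'$ and at a node which maximizes $G_1^N(\cdot,\cdot,\eta')$ over $B_{\rho_N^4}$. Initially $V=o(1)$. Stop at time $s_N$, or earlier if $V>\delta$ or $|Z-z_*|>\rho_N/2$.

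As long as the node is in $B_{\rho_N}$ and $\eta\in I$, we have

$$V\ge\chi(\eta)-\gamma^*(\eta)-o(1)\ge-o(1).$$

By (4.17) and induction, $|\eta-\eta_*|<\varepsilon$ before stopping, and $V\ge-o(1)$ up to and including the stopping time. Before stopping, (4.18) gives $|\Delta G_1|\le4\delta+o(1)$. Therefore $|V^\pm|\le K\delta$ for large $N$.

Choose $\delta$ so small that $V$ remains in $[-1/(16K_1),1/(16K_1)]$. On this interval the function $\psi(v)=v-8K_1v^2$ satisfies $|\psi'|\le2$, and $\psi(v)\ge v/2$ for $v\ge0$. By (4.19),

$$\overline{\psi(V)}=\psi(\bar V)-2K_1(\Delta V)^2\le\psi(V)+2K_1h^2.$$

The elapsed time tends to zero, so $E\psi(V)\le o(1)$ at the stopping time. Hence the probability of stopping with $V>\delta$ tends to zero. So does the probability of stopping with $|Z-z_*|>\rho_N/2$, because the walk moves a distance of order $\rho_N^{3/2}$.

With probability tending to one, the trajectory thus reaches time $s_N$ with $|\eta-\eta_*|<\varepsilon$ and $G_1\ge\chi(\eta)-\delta$. By monotonicity, the position $Z$ of the walk at that time satisfies

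$$G_1^N(s_N,Z,\eta_*+\varepsilon)\ge\gamma^*(\eta_*-\varepsilon)-\varepsilon.\tag{4.20}$$

*Step 4: coupling.* Steps 2 and 3 use only monotonicity, boundedness and (4.10)–(4.12). These properties survive the replacement of $(\eta,G_1)$ by $(-\eta,-G_1)$. Hence a second walk started in $B_{\rho_N^4}$ satisfies, with probability tending to one,

$$G_1^N(s_N,Z',\eta_*-\varepsilon)\le\gamma_*(\eta_*+\varepsilon)+\varepsilon.\tag{4.21}$$

At the later of their starting times, the two walks have the same parity and are at a distance of order $\rho_N^2$ in probability. The remaining time is of order $\rho_N^3$, so under the reflection coupling they meet before $s_N$ with probability tending to one. For large $N$, (4.20) and (4.21) therefore hold at a common node. Letting $\varepsilon\downarrow0$ and using Lemma 4.4, we contradict (4.16). This proves (4.15).

*Step 5: the steps are small.* If the second alternative in (4.10) holds, the monotonicity of $G_1^N$ gives

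$$\kappa|\Delta\eta|\le\big|G_1^N(t+h^2,z+h,\eta^+)-G_1^N(t+h^2,z-h,\eta^+)\big|.$$

Along the convergent subsequence, the right-hand side tends to zero locally uniformly. Hence $\Delta\eta\to0$ in either case. It follows that $\Delta\Xi\to0$ and $h\alpha\to0$ locally uniformly. $\square$

## 5. Existence of equilibrium.

From now on $N$ runs through a subsequence given by Proposition 4.5. The symbols $G_i$, $x_i$ and $\Xi$ without superscripts denote the limit functions. By (3.2) and the monotonicity of $G_i$, for each compact set $\mathcal S\subset\mathcal O$ there is a $\kappa\in(0,1]$ such that

$$\Xi(t,z,\tilde\eta)-\Xi(t,z,\eta)\in\Gamma_\kappa\triangleq\{d\in\mathbb R^3:\ d_0\ge0,\ d_1\ge\kappa d_0,\ d_2\ge\kappa d_0\}\tag{5.1}$$

whenever both points lie in $\mathcal S$ and $\tilde\eta\ge\eta$.

### 5.1. Stability.

The function $\Xi$ is only known to be continuous, so we cannot apply Itô's rule to it. The next lemma replaces differentiability. The difference of two trajectories lies near $\Gamma_\kappa\cup(-\Gamma_\kappa)$, whereas the three coordinates of its volatility never have the same strict sign. Such a process cannot move far from the origin in its zeroth coordinate.

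**LEMMA 5.1.** *Let $\kappa\in(0,1]$, $R\ge1$ and $\varepsilon\in(0,1)$. Let $\tau$ be a bounded stopping time, and let $J\ge0$ satisfy $\int_0^\tau J^2dt\le R$. Let $Q$ be an $\mathbb R^3$-valued Itô process with $dQ=m\,dt+v\,dw$ and $\|Q(0)\|\le\varepsilon$. Suppose that on $[0,\tau]$,*

$$\|Q\|\le R,\qquad\operatorname{dist}\big(Q,\Gamma_\kappa\cup(-\Gamma_\kappa)\big)\le\varepsilon,$$

*and that almost everywhere on $[0,\tau]$,*

$$\min_jv_j\le0\le\max_jv_j,\qquad\|v\|\le J,$$

$$|m_j|\le J(|v_0|+|v_j|)+J^2(|Q_0|+|Q_j|+\varepsilon),\qquad j=0,1,2.$$

*Then, with $K$ depending only on $\kappa$ and $R$,*

$$P\Big(\sup_{t\le\tau}|Q_0(t)|\ge\delta\Big)\le K\varepsilon^{1/5}\delta^{-6/5},\qquad\forall\delta>72\varepsilon.\tag{5.2}$$

**PROOF.** Put $\Sigma=Q_0+Q_1+Q_2$, and consider a time at which $\Sigma\ge0$. If $Q$ is within $\varepsilon$ of $-\Gamma_\kappa$, then $\|Q\|\le4\varepsilon$. In every case, then, $Q$ is within $4\varepsilon$ of some $d\in\Gamma_\kappa$. The numbers $A_j=Q_j+5\varepsilon$ lie in $[d_j+\varepsilon,d_j+9\varepsilon]$, so

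$$A_j\ge\varepsilon,\qquad|Q_j|\le4A_j,\qquad A_0\le9A_j/\kappa.\tag{5.3}$$

Let $\Phi=(A_0A_1A_2)^{2/5}$ and $u_j=v_j/A_j$. By Itô's rule, the drift of $\Phi$ divided by $\Phi$ equals

$$\frac25\sum_j\frac{m_j}{A_j}-\frac15\sum_ju_j^2+\frac2{25}\Big(\sum_ju_j\Big)^2.\tag{5.4}$$

At most two of the $u_j$ are positive and at most two are negative, so $(\sum u_j)^2\le2\sum u_j^2$. The last two terms of (5.4) thus add up to at most $-\frac1{25}\sum u_j^2$. By (5.3), the first term is at most $K(J\|u\|+J^2)$. Hence (5.4) is at most $KJ^2$.

It follows that $\Phi\exp(-K\int J^2dt)$ is a positive local supermartingale on any stochastic interval on which $\Sigma\ge0$. Where $\Sigma\le0$, the same argument applies to $-Q$.

Call an *excursion* an interval which begins when $|\Sigma|$ reaches $3\varepsilon$ and ends at the next zero of $\Sigma$, or at $\tau$. Let $n$ be the number of successive excursions. Let $H=-\operatorname{sgn}\Sigma$ during excursions and $H=0$ otherwise. Then

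$$3\varepsilon n\le|\Sigma(\tau)|+\int_0^\tau H\,d\Sigma.$$

Since $\int_0^\tau(\|m\|+\|v\|^2)\,dt\le K$, taking expectations gives $En\le K/\varepsilon$.

Outside the excursions, $\sum A_j\le18\varepsilon$, and so $|Q_0|\le72\varepsilon$. At the beginning of an excursion, $\Phi\le(6\varepsilon)^{6/5}$. If $|Q_0|\ge\delta$ during an excursion, then (5.3) gives $\Phi\ge\delta^{6/5}/K$. By the supermartingale inequality, the conditional probability that this happens in a given excursion is at most $K(\varepsilon/\delta)^{6/5}$. Multiplying by $En$ proves (5.2). $\square$

### 5.2. Passage to the limit.

Fix $\eta(0)\in\mathbb R$, and take initial values $\eta_0^N\to\eta(0)$ at the node $(0,0)$. We realize all the walks on the given Brownian motion by the usual embedding:

$$\tau_0=0,\qquad\tau_{k+1}=\inf\{t>\tau_k:|w(t)-w(\tau_k)|=h\},\qquad Z_k=w(\tau_k).$$

The increment $\tau_{k+1}-\tau_k$ is independent of $\mathcal F(\tau_k)$, with mean $h^2$ and variance $\frac23h^4$. Hence $\max_{k\le N}|\tau_k-t_k|\to0$ in probability.

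For $\tau_k\le t<\tau_{k+1}$ and $k<N$, put

$$\xi^N(t)=\Xi^N(t_k,Z_k,\eta_k),\qquad\alpha^N(t)=\alpha(k).$$

From time $\tau_N$ on, keep $\xi^N$ constant and set $\alpha^N=0$. Define the continuous process

$$\hat\xi^N(t)=\xi^N(0)+\int_0^tF(s,w,\xi^N,\alpha^N)\,ds+\int_0^t\big(\alpha^N+(b_1-b_2)\mathbf e\big)\,dw.\tag{5.5}$$

**LEMMA 5.2.** *For each $T'<T$, the random variables $\sup_{t\le T'}\|\xi^N\|+\int_0^{T'}\|\alpha^N\|^2dt$ are bounded in probability, and*

$$\sup_{t\le T'}\|\xi^N-\Xi(t,w,\xi_0^N)\|\to0,\qquad\sup_{t\le T'}\|\xi^N-\hat\xi^N\|\to0\tag{5.6}$$

*in probability.*

**PROOF.** Fix $T''\in(T',T)$. With probability tending to one, only steps with $t_k\le T''$ are involved. By Lemma 4.2(c), we may stop the trajectory when it leaves a large compact set. Boundedness in probability then follows from Lemma 4.2 and (4.13). The first limit in (5.6) follows from Proposition 4.5.

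For the second limit, write $\simeq$ for equality up to $o(1)h^2(1+\|\alpha\|^2)$, locally uniformly. Evaluate the quantities of Section 3.2 at $(t,z,\Xi^N,\alpha)$. Since $h\|\alpha\|\to0$, we have

$$\frac{\Delta\eta}{2h}=\ell+o(1),\qquad-\frac{\Delta f_i}{2h}=\theta_i+o(1)(1+\|\alpha\|).$$

Thus (4.3) and (4.14) give $\bar\eta-\eta\simeq h^2F_0$, and Taylor's formula gives $\bar f_i-f_i\simeq h^2\mathcal Lf_i$. Next rewrite (4.1) as

$$f_i+\log x_i^N+\log\big(1-h^2c_i/x_i^N\big)=\log\sum_\pm p_i^\pm\exp\big[(f_i+\log x_i^N)^\pm\big].$$

Applying (4.14) once more, we obtain

$$\overline{\log x_i^N}-\log x_i^N\simeq-h^2\big[c_i/x_i^N+\mathcal Lf_i+\Lambda_i(\theta_i-q_i)\big].$$

In view of (3.5) and (3.6), we have shown that

$$\overline{\Xi^N}-\Xi^N\simeq h^2F.\tag{5.7}$$

Write $F(k)$ for the value of $F$ at step $k$. The increment of $\xi^N$ over that step is

$$\big(\overline{\Xi^N}-\Xi^N\big)+\frac{\Delta\Xi^N}{2h}\big(w(\tau_{k+1})-w(\tau_k)\big),$$

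where $\Delta\Xi^N/2h=\alpha(k)+(b_1-b_2+o(1))\mathbf e$. Consequently $\xi^N-\hat\xi^N$ is the sum of four errors.

1. The remainders in (5.7). Their sum tends to zero by (4.13).
2. The martingale $\sum F(k)\big(h^2-(\tau_{k+1}-\tau_k)\big)$. Its second moment is at most $KE\sum h^4\|F(k)\|^2$. This tends to zero by (4.13), because $h^2\|F(k)\|\to0$ uniformly.
3. The errors made in replacing the coefficients of $F$ and $b_1-b_2+o(1)$ at $(t_k,Z_k)$ by the coefficients of $F$ and $b_1-b_2$ at $(t,w(t))$. These tend to zero by uniform continuity and the bound on $\int\|\alpha^N\|^2dt$.
4. The contribution of the last, incomplete step. It is at most $\max_k\big[Kh(1+\|\alpha(k)\|)+\|F(k)\|(\tau_{k+1}-\tau_k)\big]$, which tends to zero by Proposition 4.5 and the estimate in item 2.

Each convergence is uniform on $[0,T']$ in probability. $\square$

**DUAL EXISTENCE THEOREM 5.3.** *The processes $\xi^N$ converge in probability, uniformly on compact subsets of $[0,T)$, to a process of the form $\xi(t)=\Xi(t,w(t),\eta(t))$. There is a process $\alpha$ such that $(\xi,\alpha)$ is a dual solution.*

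**PROOF.** Fix $T'<T$. For two indices $N$ and $N'$, put $Q=\hat\xi^N-\hat\xi^{N'}$. The volatility of $Q$ is $v=\alpha^N-\alpha^{N'}$. Both $\alpha^N$ and $\alpha^{N'}$ have median zero, so

$$\min_jv_j\le0\le\max_jv_j.$$

Given $R_0$, let $J=K(1+\|\alpha^N\|+\|\alpha^{N'}\|)$ and $\kappa$ be as in (3.7) and (5.1), for $t\le T'$ and arguments bounded by $R_0$. Given $R\ge R_0+1$ and $\varepsilon\in(0,1)$, let $\tau$ be the minimum of $T'$ and the first time at which one of the following occurs:

- $|w|+\|\xi^N\|+\|\xi^{N'}\|\ge R_0$;
- $\int_0^tJ^2ds\ge R$;
- one of the two differences in (5.6), for $N$ or for $N'$, has norm at least $\varepsilon/4$.

By Lemma 5.2, we can choose $R_0$ and then $R$ so that $\limsup_{N,N'}P(\tau<T')$ is as small as we wish, for every $\varepsilon$. By (3.7), (5.1) and the continuity of $Q$, Lemma 5.1 applies for large $N$ and $N'$. Letting $N,N'\to\infty$ and then $\varepsilon\downarrow0$, we conclude that $\hat\xi_0^N$ is Cauchy in probability, uniformly on $[0,T']$.

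The limit $\eta$ is continuous and adapted. By (5.6), both $\xi^N$ and $\hat\xi^N$ converge to $\xi=\Xi(t,w,\eta)$.

We turn to the volatilities. For each $j$,

$$\int_0^{T'}v_j^2\,dt=Q_j^2(T')-Q_j^2(0)-2\int_0^{T'}Q_j\,dQ_j.$$

The right-hand side tends to zero in probability. Indeed, $Q\to0$ uniformly, while its quadratic variation and the total variation of its drift are bounded in probability. Hence there is a progressively measurable $\alpha$ such that $\int_0^{T'}\|\alpha^N-\alpha\|^2dt\to0$ in probability for every $T'<T$.

Since $F$ is quadratic in $\alpha$ with continuous coefficients, (5.5) converges to (3.8). The median is continuous, which gives (3.9). Finally, $Y_iX_i=G_i(t,w,\eta)$, so (3.10) follows from Lemma 4.2(a). $\square$

### 5.3. The main result.

**EQUILIBRIUM EXISTENCE THEOREM 5.4.** *Let the two-agent economy satisfy the assumptions of Sections 2.1 and 2.3, including the bound (2.6) on relative risk aversion. Then an equilibrium under short-selling prohibition exists for every initial shareholding $a\in(0,1)$. The equilibria can be chosen with the following properties.*

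(i) *There are continuous functions $x_1,x_2:\mathcal O\to(0,\infty)$, independent of $a$, and a continuous adapted process $\eta$ such that*

$$C_i(t)=c_i(t,w(t),\eta(t)),\qquad X_i(t)=x_i(t,w(t),\eta(t)),\qquad S=X_1+X_2.$$

*The function $x_1$ is strictly increasing in $\eta$, the function $x_2$ is strictly decreasing in $\eta$, and $S(t)\to0$ as $t\uparrow T$.*

(ii) *If $a<a'$, then almost surely and at all times, the consumption and wealth of agent 1 are at least as large under $a'$ as under $a$, and those of agent 2 are at most as large.*

(iii) *Along a subsequence which does not depend on $a$, the consumption, wealth and stock price processes of the binomial economies converge to those in* (i), *in probability and uniformly on compact subsets of $[0,T)$.*

**PROOF.** The monotonicity of $x_i$ follows from (5.1). By (3.2) and Lemma 4.2(a), the ratio $x_1/(x_1+x_2)$ at $(0,0,\eta)$ increases continuously and strictly from $0$ to $1$ as $\eta$ runs over $\mathbb R$. Let $\eta(0)$ be the point at which it equals $a$.

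Define $\eta_0^N$ in the same way from $x_1^N$ and $x_2^N$. Then $\eta_0^N\to\eta(0)$. Theorems 5.3 and 3.2 give an equilibrium with properties (i) and (iii), the binomial stock price being $x_1^N+x_2^N$.

The initial value $\eta_0^N$ increases with $a$. By Lemma 4.1 the whole binomial trajectory does so, and this order is preserved in the limit. Property (ii) follows. $\square$

**REMARK 5.5.** Apply (3.13) to the strategy which holds one share and consumes the dividend. This gives

$$S(0)\ge E_i\int_0^T\frac{Y_i(t)}{Y_i(0)}\big(D(t,w(t))+\nu_i(t)\big)\,dt,\qquad i=1,2.$$

If neither shadow price vanishes almost everywhere, the stock therefore costs strictly more than either agent's marginal valuation of its dividends. This is the speculative premium of Harrison and Kreps (1978) and Detemple and Murthy (1997), for the economies of Theorem 5.4.

**REMARK 5.6.** The constant in (2.6) cannot be raised without losing the monotonicity on which the proof depends. Take $D\equiv1$, $b_1=b_2$, $U_1'=c^{-\gamma}$ and $U_2'=e^{\gamma\beta t}c^{-\gamma}$, with $\gamma>1$. In the deterministic equilibrium in which agent 1 initially consumes $s$, his initial wealth is

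$$s\int_0^T\big(s+(1-s)e^{\beta t}\big)^{\gamma-1}dt.$$

For large $\beta$ this is decreasing in $s$ near $s=1$. The example does not show that existence can fail. We make no claim about higher risk aversion, about more agents, stocks or sources of noise, or about uniqueness of equilibrium.
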